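# THE NUMBER OF SOLVES NEEDED FOR RANK AUGMENTING UPDATES, WITH APPLICATION TO CENTERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of computing $\Omega^+b$ is determined for real matrices $\Omega=A+X_1GX_2^T$, where $A$ is $\ell\times\ell$, $G$ is $k\times k$, and $\operatorname{rank}\Omega=\operatorname{rank}A+k$. The matrix $A$ is accessible only through products and solves (applications of $A^+$), transposes included. Riedel's identity uses $2k+1$ solves, and this is shown to be optimal for an exact answer. In exact arithmetic, however, $k+1$ solves give arbitrarily small error, while $k$ do not. For symmetric $A$ and $X_1=X_2$, the two optimal counts are $k+1$ and $\lceil k/2\rceil+1$. For nonsingular $A$ and $\Omega$, both are $k+1$. The lower bounds hold for adaptive randomized algorithms with at most $N$ queries in all, once $\ell$ exceeds a constant multiple of $N(N+k)$. The tolerance they exclude depends on $k$, $N$ and $\ell$. The results are applied to data centered within groups.

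**AMS subject classifications.** 15A09, 65F05, 65Y20, 68Q17

For nonsingular $A$, the Sherman-Morrison-Woodbury identity [1,2],

$$
(A+X_1GX_2^T)^{-1}=A^{-1}-A^{-1}X_1(G^{-1}+X_2^TA^{-1}X_1)^{-1}X_2^TA^{-1}, \tag{1}
$$

reduces a linear system with a rank $k$ modification of $A$ to $k+1$ systems with $A$. Riedel [3] found the counterpart of (1) for a singular $A$ whose rank is raised by $k$. Fill and Fishkind [4] treat general rank additive sums, and formulas for nonsingular sums appear in [5,6]. Güttel, Nakatsukasa, Webb and Bloor Riley [7] give an algorithm, with a count of solves, for least squares problems of full rank.

Riedel ends his paper with a reservation: his formula presupposes an orthogonal splitting of $X_1$ and $X_2$. In this article, we determine how much of the cost of that splitting any method can avoid.

All matrices are real, norms are Euclidean, and $^+$ denotes the Moore-Penrose inverse. The matrices $X_i$ are $\ell\times k$. Put

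$$
W_1=(I-AA^+)X_1,\qquad W_2=(I-A^+A)X_2,\qquad B_i=W_i^TW_i,\qquad C_i=W_iB_i^{-1}.
$$

We call $\Omega=A+X_1GX_2^T$ *rank augmenting* if $G$, $B_1$ and $B_2$ are nonsingular. In that case Theorem 1 of [3] states that

$$
\Omega^+=(I-C_2X_2^T)A^+(I-X_1C_1^T)+C_2G^{-1}C_1^T. \tag{2}
$$

Equivalently, $x=\Omega^+b$ is given by

$$
\alpha=C_1^Tb,\qquad x_0=A^+(b-X_1\alpha),\qquad \beta=B_2^{-1}(G^{-1}\alpha-X_2^Tx_0),\qquad x=x_0+W_2\beta. \tag{3}
$$

We note that $X_2^Tx=G^{-1}\alpha$ and $\beta=C_2^Tx$.

An *algorithm* receives $X_1,X_2,G,b$ and learns about $A$ by queries. A *product* returns $Av$ or $A^Tv$, and a *solve* returns $A^+v$ or $(A^+)^Tv$. The queries and the output $\hat x$ may be arbitrary Borel functions of the input, the earlier answers and a random seed. Arithmetic is exact and free.

Formula (3) takes $2k+1$ solves, of which $2k$ are spent on $W_1$ and $W_2$. We show that the optimal numbers of solves are as follows, when the total number of queries is bounded independently of the dimension and the tolerance.

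| Class | Exact answer | Arbitrarily small error |
|---|---|---|
| Rank augmenting | $2k+1$ | $k+1$ |
| Rank augmenting, $A=A^T$, $X_1=X_2$ | $k+1$ | $\lceil k/2\rceil+1$ |
| $A$ and $\Omega$ nonsingular | $k+1$ | $k+1$ |

The closest lower bounds known to us [8-10] concern algorithms that have products but no solves. We borrow two devices from that work and indicate them below. The gap between the two columns resembles the gap between exact and approximate bilinear algorithms [11], and it too comes from a small parameter.

**Theorem 1.** Let $\Omega$ be rank augmenting and $\eta\ne0$. Define

$$
\tilde W=X_2-A^+(AX_2+\eta X_1). \tag{4}
$$

Then $\tilde W$ has rank $k$, and $W_1=X_1+\eta^{-1}A\tilde W$. With $\alpha$ and $x_0$ as in (3), the vector

$$
x_\eta=x_0+\tilde W(\tilde W^T\tilde W)^{-1}(G^{-1}\alpha-X_2^Tx_0)
$$

is obtained from $k+1$ solves and $2k$ products, and

$$
\|x_\eta-x\|\le|\eta|\,\|A^+X_1C_2^T\|\,\|x\|.
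$$

Proof: We have $\tilde W=W_2-\eta A^+X_1$. Since $AW_2=0$, this gives the formula for $W_1$. Thus (4) costs $k$ solves, and $x_0$ costs one more.

The columns of $A^+$ are orthogonal to $W_2$, so $\tilde W^TW_2=B_2$ and $\tilde W$ has rank $k$. Moreover $G^{-1}\alpha-X_2^Tx_0=\tilde W^TW_2\beta$. Hence $x_\eta-x_0$ is the orthogonal projection of $W_2\beta$ onto the column space of $\tilde W$. Therefore

$$
\|x_\eta-x\|\le\|\tilde W\beta-W_2\beta\|=|\eta|\,\|A^+X_1C_2^Tx\|.\qquad\square
$$

Remark: The saving survives inexact answers. Suppose that the answer to each query $v$ has an error of norm at most $u\|v\|$, the other arithmetic being exact. Then $k+2$ solves give $x+O(u)$ as $u\to0$, with a constant depending on the instance.

To see this, take $\eta=\sqrt u$. Theorem 1 yields matrices $\tilde W_i=W_i+O(\sqrt u)$, and we put $\tilde B_i=\tilde W_i^T\tilde W_i$. For trial values $\alpha',\beta'$, one solve gives, up to $O(u)$,

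$$
\begin{aligned}
x'&=X_2\beta'+A^+(b-X_1\alpha'-AX_2\beta')=W_2\beta'+A^+(b-X_1\alpha'),\\
r_1&=X_1^T(b-X_1\alpha'-Ax')=B_1(\alpha-\alpha'),\\
r_2&=G^{-1}\alpha'-X_2^Tx'=B_2(\beta-\beta')+O(\|\alpha-\alpha'\|).
\end{aligned}
$$

Start from $\alpha'=\tilde B_1^{-1}\tilde W_1^Tb$ and $\beta'=0$. Adding $\tilde B_1^{-1}r_1$ and $\tilde B_2^{-1}r_2$ leaves errors $O(u)$ in $\alpha'$ and $O(\sqrt u)$ in $\beta'$. After a second evaluation, $x'+\tilde W_2\tilde B_2^{-1}r_2=x+O(u)$.

Our main result is that neither (3) nor Theorem 1 can be improved by a single solve.

**Theorem 2.** Let $k,N\ge1$ and $\ell\ge k+(4N+1)(2k+2N+3)$. There is a probability distribution on rank augmenting instances of order $\ell$, with $G=I$, with $\Omega$ nonsingular, and with the nonzero singular values of $A$ in $[1,2]$, such that every algorithm making at most $N$ queries satisfies the following.

(a) If it makes at most $2k$ solves, then $\Pr(\hat x=x)=0$.

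(b) If it makes at most $k$ solves, then $\Pr(\|\hat x-x\|\le\epsilon\|x\|)\le\pi(\epsilon)$. Here $\pi$ depends only on $k,N,\ell$, and $\pi(\epsilon)\to0$ as $\epsilon\to0$.

We first construct the instances and prove two lemmas. Put $n_1=k+N+2$, $n_2=k+N+1$ and $n=n_1+n_2$, and write $\mathbb R^n=\mathbb R^{n_1}\oplus\mathbb R^{n_2}$. Fix a diagonal $\ell\times\ell$ matrix $D$ with exactly $k$ zeros on its diagonal. Its other diagonal entries take $4N+1$ distinct values $\sigma_h\in[1,2]$, each at least $n$ times.

Let $E_i$ be standard Gaussian $\ell\times n_i$ matrices and $U_i$ be Haar orthogonal matrices, all independent. Set $A=U_1DU_2^T$. Let $[X_1,b]$ be the first $k+1$ columns of $U_1E_1$, and $X_2$ the first $k$ columns of $U_2E_2$. The remaining $N+1$ columns of each $E_i$ are called *spare*.

Let $Z_i$ consist of the $k$ rows of $E_i$ belonging to the zeros of $D$, and let $\bar Z_i$ be its first $k$ columns. Almost surely both $\bar Z_i$ are nonsingular, so $\Omega$ is rank augmenting and nonsingular. Finally, put

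$$
H=\begin{pmatrix}0&D\\ D&0\end{pmatrix},\qquad E=\operatorname{diag}(E_1,E_2),\qquad U=\operatorname{diag}(U_1,U_2).
$$

Every query applies $UHU^T$ or $UH^+U^T$ to a vector in one summand of $\mathbb R^\ell\oplus\mathbb R^\ell$. We regard $X_1,b$ as lying in the first summand and $X_2,x,\hat x$ in the second.

A *symbol* is a function $f:\mathbb R\to\mathbb R^n$ which equals a Laurent polynomial $\sum_r f_rt^r$ for $t\ne0$. Its value $f(0)$ is arbitrary. The word "polynomial" will mean a function that is polynomial on all of $\mathbb R$, including $0$. Let $\delta$ be the indicator function of $\{0\}$. Let $t^+$ equal $1/t$ for $t\neq0$ and vanish at $0$, so that $tt^+=1-\delta$. For a scalar function $\varphi$ of the same kind, put

$$
\lambda(\varphi)=\varphi(0)-\varphi_0.
$$

Thus $\lambda$ vanishes on polynomials and $\lambda(\delta)=1$.

A symbol with components $f^{(m)}$ represents the vector $[f]=\sum_m f^{(m)}(H)Ee_m$. Then $H[f]=[tf]$ and $H^+[f]=[t^+f]$. We say that $f$ has *type* $i$ if its $\mathbb R^{n_i}$ part is even in $t$ and its other part is odd. In that case $[f]$ lies in the $i$th summand. Multiplication by $t$ or $t^+$ exchanges the types.

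Define $\Gamma=\operatorname{diag}(Z_1^TZ_1,Z_2^TZ_2)$, $M_r=E^TH^rE$ for $r\ge0$, and $M_{-r}=E^T(H^+)^rE$ for $r>0$. The spectral theorem gives

$$
\langle f,g\rangle\equiv[f]^T[g]=\sum_{r,r'}f_r^TM_{r+r'}g_{r'}+\lambda(f^T\Gamma g). \tag{5}
$$

For symbols with exponents in $[-N,N]$, this is a polynomial in

$$
\omega=(Z_1,Z_2,M_{-2N},\dots,M_{2N}).
$$

We let $\omega$ range over the linear space $\mathcal M$ of such tuples in which each $M_r$ is symmetric, block diagonal for even $r$, and has zero diagonal blocks for odd $r$.

The random point $\omega$ has a density on $\mathcal M$. Indeed, let $F_h$ consist of the rows of $[E_1,E_2]$ belonging to $\sigma_h$. The Wishart matrices $F_h^TF_h$ have densities, and they are independent of each other and of the $Z_i$. The Vandermonde matrix $(\sigma_h^r)_{h,\,|r|\le2N}$ is nonsingular, so the sums $\sum_h\sigma_h^rF_h^TF_h$ have a joint density. The matrix $M_r$, or $M_0-\Gamma$ when $r=0$, consists of the diagonal or off-diagonal blocks of the $r$th sum.

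By (3), $x=U[\xi]$, where

$$
\xi=t^+y+\delta z_*,\qquad y=(-\alpha^T,1,0,\dots,0)^T\in\mathbb R^{n_1},\qquad z_*=(\beta^T,0,\dots,0)^T\in\mathbb R^{n_2}.
$$

Since $W_1$ spans the null space of $A^T$, we have $Z_1y=0$, and $Z_1$ determines $y$. If $f$ has type 2 and exponents in $[-N,N]$, then

$$
\|[f]\|^2\ge\sum_h\|F_hf(\sigma_h)\|^2\ge\theta^2\sum_r\|f_r\|^2. \tag{6}
$$

Here $\theta$ depends only on $E$. It is almost surely positive, because each $F_h$ has full column rank and there are more than $2N$ points $\sigma_h$.

We now replace the algorithm by a player of the following game. Let $K_0$ be the space of constant symbols. At move $j=1,\dots,N$, the player has been told the form (5) on $K_{j-1}$. The player chooses $f\in K_{j-1}$ of type 1 or 2, and obtains $K_j$ by adjoining $tf$ (a product) or $t^+f$ (a solve). A strategy is extended to all $\omega\in\mathcal M$ by choosing $f=0$ wherever its rule is undefined.

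The next lemma adapts the idea of the block Krylov reduction of Chewi, de Dios Pont, Li, Lu and Narayanan [9], keeping an exact count of the solves.

**Lemma 1.** An algorithm with at most $N$ queries can be simulated by a randomized strategy with the same number of solves and with a seed independent of $E$. The simulation preserves the joint law of the instance and the output, and $\hat x=U[\hat f]$ for some $\hat f\in K_N$ of type 2.

Proof: We generate each $U_i$ gradually. Suppose it has been fixed on a subspace $Y$, spanned by vectors $[f]$ whose symbols and images the player knows. Conditionally, $U_i$ is a uniformly distributed isometry from $Y^\perp$ to $(U_iY)^\perp$. Two operations extend $Y$ while preserving this description.

First, suppose the image of $[f]$ is required, where $f\in K_j$ has type $i$. The form (5) gives the projection of $[f]$ on $Y$ as a combination of the known vectors. It also gives the length of the remainder. The player draws the direction of the remainder's image uniformly in $(U_iY)^\perp$.

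Second, suppose the algorithm names a vector $v$ with nonzero component $v^\perp$ in $(U_iY)^\perp$. Take an unused spare column $g$ of $E_i$, with component $g^\perp$ in $Y^\perp$. Declare that $U_i$ maps $g^\perp/\|g^\perp\|$ to $v^\perp/\|v^\perp\|$. No earlier operation involved $g$, so the former direction is uniform, as required. Now $v=U[f]$ for a symbol $f\in K_j$ of type $i$, which the player computes from (5). If $v^\perp=0$, such an $f$ is available already.

The first operation supplies $X_1,b,X_2$. Each query is handled by the second operation, one move, and the first operation applied to $tf$ or $t^+f$. The second operation is applied once more to $\hat x$. At most $N+1$ spare columns are used. $\square$

From here on the seed is fixed, so the strategy is deterministic.

**Lemma 2.** Let $p_1,\dots,p_q$ be polynomials on a Euclidean space. Let the coefficients of each be Borel functions of the values of its predecessors at a point $\omega$. For almost every $\omega$, if $p_q(\omega)=0$, then $p_q$ is stationary at $\omega$ in every direction in which $p_1,\dots,p_{q-1}$ are stationary. Derivatives are taken with the coefficients held fixed.

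Proof: The exceptional set is Borel. We prove the assertion for real analytic functions on an open box, by induction on $q$. If $q=1$, the function vanishes either identically or on a null set.

Let $q>1$. If $p_1$ is constant, discard it. Otherwise its critical set is null. The rest of the box is covered by countably many analytic coordinate boxes in which $p_1$ is the first coordinate. The induction hypothesis applies to $p_2,\dots,p_q$ on each slice $p_1=\text{const}$, and Fubini's theorem completes the proof. $\square$

Proof of Theorem 2(a): Let $\mathcal A_j^i$ be the space of polynomial symbols $a$ of type $i$ such that $a^Tf$ is a polynomial for every $f\in K_j$. Let $S_j^i$ be the orthogonal complement in $\mathbb R^{n_i}$ of $\{a(0):a\in\mathcal A_j^i\}$. Initially $S_0^i=0$. We show that a solve raises $\dim S^1+\dim S^2$ by at most one, and that an exact answer requires this sum to reach $2k+1$.

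A product leaves both spaces $\mathcal A^i$ unchanged. Consider a solve on a symbol $f$ of type $i$. Let $i'$ be the other type, and write $p_a=a^Tf$. The function $t^+p_a$ is a polynomial exactly when $p_a(0)=p_a'(0)=0$. By parity, the solve imposes the single condition $p_a(0)=0$ on $\mathcal A^i$, and the single condition $p_a'(0)=0$ on $\mathcal A^{i'}$.

If the first condition is vacuous, $S^i$ does not change. Otherwise some $\tilde a\in\mathcal A^i$ has $p_{\tilde a}(0)=1$. Then, for each $a\in\mathcal A^{i'}$, the symbol

$$
a-p_a'(0)\,t\,\tilde a \tag{7}
$$

survives the solve and has the same value at $0$ as $a$. So in this case $S^{i'}$ does not change. Consequently

$$
\dim S_N^1+\dim S_N^2\le\text{number of solves}. \tag{8}
$$

Next let $d_1^i,\dots,d_k^i$ be the constant symbols of the columns of $X_i$. Define spaces $L^i$ of symbols of type $i$, and linear maps $\Lambda^i:L^i\to\mathbb R^k$, by

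$$
\begin{aligned}
L^1&=\{\delta z:\ z\in\mathbb R^{n_1}\}, & (\Lambda^1g)_m&=\langle d_m^1,g\rangle,\\
L^2&=\{\tau t^+y+\delta z:\ \tau\in\mathbb R,\ z\in\mathbb R^{n_2}\},\quad & (\Lambda^2g)_m&=\langle d_m^2,g\rangle-\tau\alpha_m.
\end{aligned}
$$

In both cases $\Lambda^i(\delta z)=\bar Z_i^TZ_iz$. If $a$ is a polynomial symbol of type $i$ and $g\in L^i$, then $a^Tg$ is a polynomial plus $\phi_a(g)\delta$, where $\phi_a(g)=\lambda(a^Tg)$. Put

$$
L_j^i=\{g\in L^i:\ \phi_a(g)=0\text{ for all }a\in\mathcal A_j^i\}.
$$

Then $L_j^1=\delta S_j^1$, while $L_j^2$ contains $\delta S_j^2$ with codimension at most one. Testing with constant symbols, and with $a=te_{k+1}$ when $i=2$, shows that $L_0^i=0$. Each move imposes at most one condition on $\mathcal A^i$, so it raises $\dim L_j^i$ by at most one.

*Claim. Almost surely, $\Lambda^i$ is injective on $L_j^i$ whenever $\dim L_j^i\le k$.*

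Fix $i$ and omit it from the superscripts. Suppose the claim first fails at move $j$. Then $L_j=L_{j-1}\oplus\mathbb Rg$ has dimension at most $k$. Represent $\Lambda$ on $L_j$ using a basis of $L_{j-1}$ followed by $g$. All maximal minors of this matrix vanish at $\omega$.

The basis can be chosen from the following data: the inner products on $K_{j-1}$ and, if $i=2$, the entries of $Z_1$. These data are the values of adaptively chosen polynomials in $\omega$. Once they are given, each minor is a specified polynomial in $\omega$. By Lemma 2, it suffices to find a direction in which the data are stationary but some minor is not.

Write $S=S_{j-1}$. Since $\bar Z_i$ is nonsingular,

$$
\mathbb R^k=\Lambda(\delta S)+\bar Z_i^T(Z_iS)^\perp.
$$

The space $\Lambda L_{j-1}$ contains the first summand and has dimension less than $k$. So there is $v\perp Z_iS$ with $\bar Z_i^Tv\notin\Lambda L_{j-1}$. As $Z_i^Tv\perp S$, some $c\in\mathcal A_{j-1}$ has $c(0)=Z_i^Tv$. If $\phi_c(g)\ne0$, take $a=c$. Otherwise take any $a\in\mathcal A_{j-1}$ with $\phi_a(g)\ne0$, which exists because $g\notin L_{j-1}$.

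Write $ac^T+ca^T=\sum_{r\ge0}P_rt^r$, and move $\omega$ in the direction

$$
\dot Z_i=v\,a(0)^T,\qquad \dot M_{-r}=-P_r\quad(1\le r\le2N),
$$

with all other components fixed. This direction lies in $\mathcal M$, because $a$ and $c$ have the same type. We have $\dot\Gamma=P_0$, so by (5) the derivative of $\langle f,f'\rangle$, for symbols $f,f'$ with exponents in $[-N,N]$, is

$$
\lambda\big((a^Tf)(c^Tf')+(c^Tf)(a^Tf')\big). \tag{9}
$$

For $f,f'\in K_{j-1}$, the argument of $\lambda$ is a polynomial. Also $Z_1$ is fixed when $i=2$. Hence the data are stationary.

For $g'\in L$, (9) shows that the derivative of $(\Lambda g')_m$ is

$$
(a(0)^Td_m)\,\phi_c(g')+(c(0)^Td_m)\,\phi_a(g').
$$

This vanishes for $g'\in L_{j-1}$. For $g'=g$, either choice of $a$ gives a nonzero multiple of the vector $\bar Z_i^Tv$. The derivatives of the maximal minors are therefore the maximal minors of a matrix of full column rank. One of them is nonzero, which proves the claim.

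Now suppose $\hat x=x$. By (6), $\hat f=t^+y+\delta z$ for some $z\in\mathbb R^{n_2}$. Since $\hat f\in K_N$, it is a nonzero element of $L_N^2$, and $\Lambda^2\hat f=X_2^Tx-\alpha=0$. The claim gives $\dim L_N^2\ge k+1$, and so $\dim S_N^2\ge k$.

For $a\in\mathcal A_N^1$, the coefficient of $t^{-1}$ in the polynomial $a^T\hat f$ is $a(0)^Ty$. Hence $y\in S_N^1$. But $y\neq0$ and $\Lambda^1(\delta y)=\bar Z_1^TZ_1y=0$, so the claim gives $\dim S_N^1\ge k+1$. By (8), outside a null event an exact answer needs at least $2k+1$ solves. $\square$

Proof of Theorem 2(b): At each solve on a symbol $f$, record its coefficients $f_0$ and $f_1$, in that order. The two kinds of move act as follows:

$$
\begin{aligned}
g=tf:&\qquad g_r=f_{r-1},\quad g(0)-g_0=-f_{-1},\\
g=t^+f:&\qquad g_r=f_{r+1},\quad g(0)-g_0=-f_1.
\end{aligned}
$$

By induction, for every $g\in K_j$, the coefficients $g_r$ with $r<0$ lie in the span of the recorded vectors $f_0$. Likewise $g(0)-g_0$ lies in the span of all the recorded vectors. Now

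$$
\lambda(f^T\Gamma g)=(f(0)-f_0)^T\Gamma g(0)+f_0^T\Gamma(g(0)-g_0)-\sum_{r\ne0}f_r^T\Gamma g_{-r}.
$$

Thus, given the $M_r$, the player sees $\Gamma$ only through its products with recorded vectors.

Because $f$ has a type, one of $f_0,f_1$ lies in $\mathbb R^{n_1}$ and the other in $\mathbb R^{n_2}$. So at most $k$ nonzero vectors are recorded in $\mathbb R^{n_1}$. Orthonormalize them in order, and complete them by a fixed rule to orthonormal columns $Q=[q_1,\dots,q_k]$. The column space of $Q$ contains $\hat f_{-1}$. Given the components of $\omega$ other than $Z_1$, each $q_j$ is a function of the vectors $Z_1^TZ_1q_m$, $m<j$.

Put $\Delta=|\det Z_1Q|$, and let $\rho$ be the distance from $y/\|y\|$ to the column space of $Q$. The least singular value of $Z_1Q$ is at least $\Delta/\|Z_1\|^{k-1}$. Since $Z_1y=0$,

$$
\sqrt{1-\rho^2}\;\Delta/\|Z_1\|^{k-1}\le\rho\,\|Z_1\|.
$$

As $\Delta\le\|Z_1\|^k$, it follows that $\rho\ge\Delta/(2\|Z_1\|^k)$. Using (6) and $\|y\|\ge1$, we obtain

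$$
\frac{\|\hat x-x\|}{\|x\|}\ge\frac{\theta\|\hat f_{-1}-y\|}{\|x\|}\ge\Theta\Delta,\qquad \Theta=\frac{\theta}{2\|Z_1\|^k\|x\|}. \tag{10}
$$

The variable $\Theta$ is almost surely positive and depends only on $E$.

It remains to bound $\Pr(\Delta\le\gamma)$ uniformly over strategies. First give $\omega$ the standard Gaussian law on $\mathcal M$, under which $Z_1$ is independent of the other components. We use the conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [8].

Reveal $Z_1q_m$ and then $Z_1^T(Z_1q_m)$, successively for $m<j$. These are adaptively chosen linear measurements. The block of $Z_1$ from $\{q_m:m<j\}^\perp$ to $\{Z_1q_m:m<j\}^\perp$ therefore remains standard Gaussian. So the distance of $Z_1q_j$ from the span of its predecessors has the law $\chi_{k-j+1}$, independently of the past. Hence $\Delta$ is a product of independent variables $\chi_k,\dots,\chi_1$, whatever the strategy.

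The Gaussian measure of $\{\Delta\le\gamma\}$ thus tends to zero with $\gamma$, uniformly over strategies. The true law of $\omega$ is one fixed law, absolutely continuous with respect to the Gaussian law, so it has the same property. By (10) we may take

$$
\pi(\epsilon)=\Pr(\Theta\le\sqrt\epsilon)+\sup_{\text{strategies}}\Pr(\Delta\le\sqrt\epsilon).\qquad\square
$$

Remark: The two proofs locate the gap. A solve records a vector in both $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, and (4) exploits both. By (7), only one of the spaces $S^1,S^2$ can grow, and these are what an exact answer requires.

When $A$ is symmetric, its two null spaces coincide. Both vectors produced by a solve then serve the same splitting, and the cost of the splitting is halved again.

**Theorem 3.** Let $\Omega$ be rank augmenting, with $A=A^T$ and $X_1=X_2=X$. Then $k+1$ solves give $x$ exactly, and $\lceil k/2\rceil+1$ solves give $x+O(\eta)$ as $\eta\to0$. Conversely, Theorem 2 holds for this class, with $A$ positive semidefinite, if $2k$ is replaced by $k$ in (a) and $k$ is replaced by $\lceil k/2\rceil$ in (b).

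Proof: Here $W_1=W_2=W$, so (3) takes $k+1$ solves. Split $X=[X',X'']$, where $X''$ has $\lceil k/2\rceil$ columns, and split $W$ accordingly. Apply (4) with $X''$ in place of $X_2$ and $X'$ in place of $X_1$, padding $X'$ with a zero column if $k$ is odd. As in Theorem 1, this gives $W'$ exactly and $W''+O(\eta)$. Inserting these in (3) costs one more solve and gives $x+O(\eta)$.

For the lower bounds, use one summand. Take $H=D$, $E=E_1$, $U=U_1$ and $A=UDU^T$, and drop all reference to types. The $M_r$ are now unrestricted symmetric matrices. The density of $\omega$, Lemma 1, and formulas (5) and (6) are obtained as before.

In (a), there is one space $\mathcal A_j$, and a solve imposes both $p_a(0)=0$ and $p_a'(0)=0$ on it. If the first condition is vacuous, only one condition remains. Otherwise (7) repairs the second condition for every $a$ satisfying the first, without changing $a(0)$. Thus $\dim S_j$ grows by at most one per solve. The claim holds for $L_j=\delta S_j$ with the same proof. An exact answer again forces $y\in S_N$, and hence $\dim S_N\ge k+1$.

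In (b), a solve records two vectors in $\mathbb R^{n_1}$. With $s\le\lceil k/2\rceil$ solves, all the vectors $f_0$ occur among the first $2s-1\le k$ recorded vectors. Form $Q$ from these. Its column space contains $\hat f_{-1}$, and the rest of the proof is unchanged. $\square$

No such saving is possible for (1).

**Theorem 4.** Let $k,N,\ell$ be as in Theorem 2. There is a distribution on instances with $A$ positive definite, $X_1=X_2=X$ and $G=I$ for which conclusion (b) of Theorem 2 holds.

Proof: Use the construction of Theorem 3, replacing the zeros of $D$ by one of the $\sigma_h$. Symbols are now ordinary Laurent polynomials, and the last term of (5) is absent. We have $x=U[t^{-1}y]$, where $y$ is formed from $\alpha=X^Tx$.

Put $M=M_{-1}+\operatorname{diag}(I_k,0)$. The first $k$ entries of $My$ are $X^TA^{-1}(b-X\alpha)-\alpha=0$. Partition $M$ after its $k$th row and column, and let $\Sigma$ be the Schur complement of $M_{11}$. With an independent Haar matrix $O$ of order $k$, define

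$$
Z_1=O\,M_{11}^{-1/2}[M_{11},M_{12}].
$$

Then $Z_1y=0$ and $M=Z_1^TZ_1+\operatorname{diag}(0,\Sigma)$. By the polar decomposition, the tuple $(Z_1,\Sigma,(M_r)_{r\ne-1})$ has a density, and we take it as $\omega$.

In (5), $M_{-1}$ occurs only when $r+r'=-1$, so one of the two indices is negative. The player therefore sees $Z_1^TZ_1$ only through its products with the recorded vectors $f_0$. There are at most $k$ of these, and their span contains $\hat f_{-1}$. The proof of Theorem 2(b) now applies. $\square$

The gap is already present for rank one perturbations. When $k=1$, an exact answer needs three solves in general, while two give arbitrarily small error. In the symmetric rank one case both counts equal two. This is the case used for centering in [3], so that formula is optimal in either sense.

We next consider centering within $k$ groups. Let group $g$ have $\nu_g$ observations and mean vector $\mu_g$. Let $A$ be the matrix of sums of squares and products about the group means. The uncentered matrix is

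$$
\Omega=A+XX^T,\qquad X=[\sqrt{\nu_1}\,\mu_1,\dots,\sqrt{\nu_k}\,\mu_k].
$$

The matrix $A$ is singular when some combination of the covariates is constant within every group. The update is rank augmenting when the components of the $\mu_g$ in the null space of $A$ are linearly independent.

Under that condition, Theorem 3 solves the normal equations $\Omega x=b$ with arbitrarily small error using $\lceil k/2\rceil+1$ solves with the centered matrix. Every positive semidefinite $A$ and every $X$ arise from some grouped data. The lower bounds therefore apply to methods that are given only $X$, $b$ and the queries. By Theorem 4, the worst case for a nonsingular centered matrix needs $k+1$ solves, which is strictly more when $k\ge2$.

In conclusion, none of the solves in Riedel's identity can be dispensed with in general if the answer is to be exact. Half of those spent on the splitting can be saved if an arbitrarily small error is allowed. Some bound on the number of products is unavoidable, since $\ell$ products reveal $A$. For fixed $k$, our lower bounds allow a number of order $\sqrt\ell$. We have not determined the largest admissible number of products, or an explicit rate for $\pi(\epsilon)$.
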